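# Tight Bandwidth Bounds for Sliding-Window Outlier Detection with the RV Coefficient in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor is an outlier when too few other sensors have recently produced similar data. Short hashes of the data let a clusterhead find outliers once per window, but applications want a report after every slide of the window. We determine, up to constant factors, what this costs when multidimensional windows are compared by their RV coefficient.

Suppose that $n$ sensors are monitored at a fixed similarity threshold, with small tolerance $\epsilon$ and failure probability $\delta$, and that there are $m$ slides per window. Put $\mu=\min\{m,\epsilon^{-2}\}$. We prove that
$$\Theta\big(\epsilon^{-2}\log^2(1+\mu)\,\log(n\mu/\delta)\big)$$
bits per sensor and window are necessary and sufficient for one-way protocols. Feedback from the clusterhead does not help when $n\ge\epsilon^{-3}$ and $\delta\ge n^{-10}$. Thus a window that slides at every sample is more expensive than a tumbling window by a factor of order at least $\log^2(1/\epsilon)$, and at most $\log^3(1/\epsilon)$. These statements assume that each sensor's covariance norm varies by at most a factor of two, that packets pay for their time stamps, and that $m$ is polynomial in $n/(\epsilon\delta)$. The lower bounds also need at least $\epsilon^{-3}\log(n/\delta)$ attributes and samples per window, and a support requirement of at most $n/2$.

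*Keywords:* Sensor Network, Outlier, Sliding Window, RV Coefficient, Communication Lower Bound

## 1. Introduction

Radio traffic limits the lifetime of a sensor network, so outlier detection should use few bits. A single sensor node (mote) cannot tell whether its own readings are abnormal. They must be compared with the readings of other motes, and the comparison must be renewed as old samples expire. How many bits does a given accuracy require, and how much more does it cost to keep the answer current?

**Prior Work.** TACO [2] hashes each tumbling window to a bitmap by random hyperplane projection [3]. Giatrakos, Deligiannakis, Garofalakis and Kotidis [1] extend it to multidimensional data and sliding windows. Their motes hash every new column or batch, so the traffic per window is linear in the number $m$ of slides. They give no lower bounds.

One of the matrix similarities proposed in [1] is the RV coefficient [4], the cosine between the covariance matrices of two windows. The sliding-window analysis of [1] adds up products of columns sampled at the same time. It does not extend to the RV coefficient, which compares every column of one window with every column of the other. One can instead hash the whole covariance matrix again whenever it has drifted by $\epsilon$, in the manner of Cormode and Garofalakis [5]. This takes up to order $\epsilon^{-2}$ hashes of order $\epsilon^{-2}\log(n/\epsilon\delta)$ bits each.

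For frequency moments, multiscale methods bring the dependence on $\epsilon$ down to that of a one-shot computation, up to polylogarithmic factors [6, 7]. The lower bounds known for estimating inner products [8, 9, 10] concern one-shot problems. They cannot tell whether the factors lost by multiscale methods are necessary.

**Our Contributions.** We settle the trade-off for the RV coefficient in high dimensions, for tumbling windows, sliding windows and all batch sizes in between. Logarithms are to base 2, and
$$\mu=\min\{m,\epsilon^{-2}\},\qquad B=\epsilon^{-2}\log^2(1+\mu)\,\log(n\mu/\delta).\tag{1}$$
The following results hold for time-stamped packets, $m\le(n/\epsilon\delta)^{10}$, and windows whose covariance norm varies by at most a factor of two.

- We give a one-way protocol that uses $O(B)$ bits per mote and window, in any dimension. It also handles other similarity measures and larger variations of the norm (Theorem 1).
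- We prove that every one-way protocol needs $\Omega(B)$ bits. This holds for any fixed threshold, small $\epsilon$, and support requirement at most $n/2$, when the numbers of attributes and of samples per window are at least $\epsilon^{-3}\log(n/\delta)$ (Theorem 2(a)).
- If in addition $n\ge\epsilon^{-3}$ and $\delta\ge n^{-10}$, the same lower bound holds for protocols with any amount of interaction through the clusterhead (Theorem 2(b)).

The lower bounds are the main contribution. They restrict neither the encoding nor the computation. To our knowledge, they are the first to show that the squared logarithmic overhead of a multiscale decomposition is unavoidable in a distributed monitoring problem.

**Roadmap.** Section 2 defines the problem. Section 3 presents the protocol and Section 4 proves its optimality. Section 5 discusses related work and Section 6 concludes.

## 2. Preliminaries

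### 2.1. Network and Data Organization

Motes $S_1,\dots,S_n$, with $n\ge2$, are connected to one clusterhead. At time $s$, mote $S_i$ samples a column $c^i_s\in\mathbb R^\xi$ of $\xi$ attributes. A window holds $\omega$ columns and slides by $\lambda$ columns, where $m=\omega/\lambda$ is an integer. The case $m=1$ is a tumbling window.

We measure cost over one full turnover of the window. For $t=0,\dots,m$, the matrix $U^i_t$ consists of columns $t\lambda+1,\dots,t\lambda+\omega$. Longer streams are handled by restarting.

After each $U^i_t$ is complete, every mote may send a packet to the clusterhead. In a *one-way* protocol, the clusterhead then issues report $t$. In a *two-way* protocol, it may first poll motes and receive their replies, adaptively and any number of times. A mote sees only its own data and its own packets. Shared randomness and local computation are free, and the streams do not depend on the random coins.

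A packet in either direction costs its payload plus a time stamp of $\lceil\log(m+1)\rceil$ bits. The *cost* of a protocol is the expected total number of bits divided by $n$, for the worst admissible input. Throughout, $\epsilon,\delta\in(0,1/10]$ and
$$m\le(n/\epsilon\delta)^{10}.\tag{2}$$
Any other fixed exponent would do.

### 2.2. Similarity Measures

We consider similarities of the form
$$\mathrm{sim}_t(i,j)=\frac{\langle C^i_t,C^j_t\rangle}{\|C^i_t\|\,\|C^j_t\|},\qquad C^i_t=\sum_{s=t\lambda+1}^{t\lambda+\omega}\varphi_s(c^i_s),$$
where the maps $\varphi_s$ take values in a Euclidean space and satisfy
$$\langle\varphi_s(c),\varphi_{s'}(c')\rangle\ge0\quad\text{for all }c,c'\text{ and }s\ne s'.\tag{3}$$
We call $C^i_t$ the *summary* of the window.

The **RV coefficient** is the case $\varphi_s(c)=cc^T$ with the Frobenius inner product, so that $C^i_t=U^i_t(U^i_t)^T$. The matrix distance of [1] is $\sqrt{2-2\,\mathrm{RV}}$. Cosine similarity and the inner product correlation of [1] arise from $\varphi_s(c)=c\otimes e_s$. The cosine of two histograms also satisfies (3).

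An input has *range* at most $R$ if, for every mote, $0<\max_t\|C^i_t\|\le R\min_t\|C^i_t\|$.

### 2.3. Outlier Definition

We use the minimum support definition of [1, 2], with threshold $\Phi$ and tolerance $\epsilon$. Report $t$ is a set of motes. It is *valid* if both of the following hold:

- it contains $S_i$ whenever fewer than $minSup$ other motes have $\mathrm{sim}_t(i,j)\ge\Phi-\epsilon$;
- it omits $S_i$ whenever at least $minSup$ other motes have $\mathrm{sim}_t(i,j)>\Phi+\epsilon$.

A protocol is *$(\epsilon,\delta)$-correct* if, on every admissible input, all $m+1$ reports are valid with probability at least $1-\delta$.

## 3. A Multiscale Outlier Detection Protocol

Each mote approximates its normalized summary $x_t=C_t/\|C_t\|$ at several scales. Coarse scales change rarely and get long sketches. Fine scales change often and get short ones. This allocation follows difference estimators [6] and multilevel Monte Carlo [11]. The randomized rounding of projections is as in [9].

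### 3.1. Processing at the Sensor Level

Let $L=\lceil\log_4(1+\mu)\rceil$, so that $\mu\le4^L\le8\mu$. Put $\eta_j=2^{-j}$ for $0\le j<L$ and $\eta_L=\epsilon/4$.

A mote keeps anchors $y_0,\dots,y_L$. At $t=0$ it *refreshes* all levels, which means that it sets their anchors to $x_t$. At each later $t$ it finds the smallest $j$ with $\|x_t-y_j\|>\eta_j$. If there is one, we say that level $j$ *triggers*, and the mote refreshes levels $j,\dots,L$.

Let $\Delta_0=y_0$ and $\Delta_j=y_j-y_{j-1}$. The vector $\Delta_j$ changes only when level $j$ is refreshed. After every update,
$$\|\Delta_j\|\le2^{1-j},\qquad \sum_j\Delta_j=y_L,\qquad\|x_t-y_L\|\le\epsilon/4.\tag{4}$$

All motes share independent standard Gaussian vectors $g_1,g_2,\dots$. Let $d_j=4^{L-j}d$, where the integer $d$ is chosen below. When level $j$ is refreshed, the mote rounds each of the numbers $\langle g_\ell,\Delta_j\rangle$, $\ell\le d_j$, to an adjacent multiple $Z_{j,\ell}$ of $2^{-j}$. The rounding is unbiased and uses fresh private coins. The mote sends the integers $2^jZ_{j,\ell}$ in signed unary, which by (4) takes $O(1)$ expected bits each. All levels refreshed at one slide share a packet, which also names the first of them.

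### 3.2. Intracluster Processing

The clusterhead stores the latest sketch of each level of each mote. For two motes with sketches $Z$ and $Z'$ it computes
$$\widehat{\mathrm{sim}}=\sum_{j,k=0}^L\frac1{d_{\max(j,k)}}\sum_{\ell\le d_{\max(j,k)}}Z_{j,\ell}Z'_{k,\ell}.\tag{5}$$
It reports a mote if fewer than $minSup$ of its estimates exceed $\Phi$.

### 3.3. Analysis

We first bound the movement of the normalized summary.

**Lemma 1.** *For an input of range at most $R$ and any $t_0<t_1<\cdots$, we have $\sum_k\|x_{t_{k+1}}-x_{t_k}\|^2\le V:=16\ln(1+R^2)$.*

PROOF. Scale so that $\min_t\|C_t\|=1$. Write $C_t=F_t+G_t$, where $F_t$ collects the columns up to time $\omega$ and $G_t$ the later ones. Put $f_t=1+\|F_t\|^2$ and $h_t=1+\|G_t\|^2$. By (3), $f_t$ is nonincreasing and $h_t$ is nondecreasing. Both lie in $[1,1+R^2]$ and are at most $2\|C_t\|^2$. For $t<u$, (3) also gives
$$\|C_u-C_t\|^2\le\|G_u-G_t\|^2+\|F_t-F_u\|^2\le(h_u-h_t)+(f_t-f_u).$$
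Since $\|x_u-x_t\|\le2\|C_u-C_t\|/\max(\|C_u\|,\|C_t\|)$,
$$\|x_u-x_t\|^2\le8\,\frac{h_u-h_t}{h_u}+8\,\frac{f_t-f_u}{f_t}\le8\ln\frac{h_u}{h_t}+8\ln\frac{f_t}{f_u}.$$
The right side telescopes. □

**Theorem 1.** *For every similarity satisfying (3) and inputs of range at most $R$, there is an $(\epsilon,\delta)$-correct one-way protocol of cost*
$$O\Big(\log(2R)\;\epsilon^{-2}\log^2(1+\mu)\,\log\frac{n\mu\log(2R)}{\delta}\Big).$$
*For $R=2$ the cost is $O(B)$.*

PROOF. When level $j$ triggers, $x_t$ has moved by more than $\eta_j$ since the last refresh of that level. By Lemma 1, this happens at most $V/\eta_j^2$ times. Hence a level $j<L$ is refreshed $O(V4^j)$ times. Level $L$ is refreshed $\min\{m+1,O(V\epsilon^{-2})\}=O(V4^L)$ times. The refresh times depend only on the input.

Fix two motes and a time. The estimate (5) has mean $\sum_{j,k}\langle\Delta_j,\Delta'_k\rangle=\langle y_L,y'_L\rangle$. By (4), this is within $\epsilon/2$ of the true similarity.

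Group the terms of (5) by $\ell$. The groups are independent. Each $Z_{j,\ell}$ has sub-Gaussian norm $O(2^{-j})$. So if $d_{h+1}<\ell\le d_h$, where $d_{L+1}=0$, group $\ell$ has sub-exponential norm
$$O\Big(\sum_{j,k\le h}\frac{2^{-j-k}}{d_{\max(j,k)}}\Big)=O\Big(\frac1{d_0}\sum_{j,k\le h}2^{|j-k|}\Big)=O(2^h/d_0).$$
The squares of these norms sum to $O(\sum_hd_h4^h/d_0^2)=O(L/d_0)$. The largest norm is $O(2^L/d_0)=O(1/(\epsilon d_0))$. By Bernstein's inequality [12, Theorem 2.8.1], (5) deviates from its mean by more than $\epsilon/2$ with probability at most $2\exp(-\Omega(\epsilon^2d_0/L))$.

An estimate changes only at a refresh, so $O(n^2V\mu)$ distinct estimates are ever used. Since $4^L\le8\epsilon^{-2}$, we can choose $d$ so that $d_0=\Theta(\epsilon^{-2}L\log(n\mu V/\delta))$ with a large enough constant. Then, with probability at least $1-\delta$, all estimates are within $\epsilon$ of the truth and all reports are valid.

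The sketches of a mote take $\sum_jO(V4^jd_j)=O(VLd_0)$ expected bits. Its $O(V\mu)$ packets each add $O(\log(m+1))$ bits. By (1) and (2), $\log(m+1)=O(\log(n\mu/\delta))$, so these bits are dominated. □

**Bandwidth vs Accuracy.** One factor $L$ in the cost arises because all levels use the same bandwidth. The other arises because all levels contribute the same variance. We now show that no protocol avoids either factor.

## 4. Optimality of the Trade-off

**Theorem 2.** *Fix $\Phi\in(0,1)$. There are $\epsilon_0,c>0$, depending only on $\Phi$, with the following property. Let $\epsilon\le\epsilon_0$, $1\le minSup\le n/2$ and $\xi,\omega\ge\epsilon^{-3}\log(n/\delta)$. Consider the RV coefficient on inputs of range at most 2.*

*(a) Every $(\epsilon,\delta)$-correct one-way protocol has cost at least $cB$.*

*(b) If $n\ge\epsilon^{-3}$ and $\delta\ge n^{-10}$, every $(\epsilon,\delta)$-correct two-way protocol has cost at least $cB$.*

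The idea is as follows. The summary of one mote grows in $q$ steps. Its similarity to a reference mote is a constant plus a prefix sum of $q$ hidden correlations. We choose many correlation patterns, forming the rows of a matrix $\Theta$. A short message reveals information about these patterns only in proportion to the squared operator norm of $\Theta$ (Section 4.1). A Hilbert matrix has bounded operator norm, yet its rows have prefix sums of order $\log q$ (Section 4.3). Finally, feedback is of little use because the clusterhead does not know which reference matters (Section 4.2).

In this section, information is measured in nats. For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. We write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli laws, and use
$$\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2.\tag{6}$$

### 4.1. What a Short Message Reveals

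Let $N=qr$. Divide the indices $k\le N$ into $q$ steps of size $r$, and let $s(k)=\lceil k/r\rceil$. Let $O$ be a Haar-distributed orthogonal $N\times N$ matrix with columns $O_k$. Let $W$ be an independent standard Gaussian $N\times N$ matrix with rows $W_k^T$.

For $\theta\in[-1,1]^q$, call $Y$ *$\theta$-correlated* with $(O,W)$ if
$$Y=\sum_kO_k\Big(\theta_{s(k)}W_k+\sqrt{1-\theta_{s(k)}^2}\,W'_k\Big)^T,$$
where the $W'_k$ are fresh standard Gaussian vectors. For every $\theta$, the matrix $Y$ is standard Gaussian and independent of $O$. The rotation $O$ hides which part of $Y$ belongs to which step, and this is the source of the factor $1/q$ below.

**Lemma 2.** *Let $\Theta=(\theta_{t,s})$ have $q$ columns and $\|\Theta\|_{op}\le1/2$. Let $Y^{(t)}$ be correlated with $(O,W)$ according to row $t$. Let $\Pi$ be a randomized function of $(O,W)$ with at most $e^p$ values, where $1\le p\le r$ is an integer. Then*
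$$\sum_tI(\Pi;Y^{(t)})\le\frac{6p\,\|\Theta\|_{op}^2}{q}.$$

PROOF. The left side depends only on the law of each triple $(O,W,Y^{(t)})$, so we may choose the coupling. Take $O$, standard Gaussian matrices $\mathbf Y=(Y^{(t)})_t$ and standard Gaussian vectors $g_k$, all independent. Define
$$W_k=\sum_t\theta_{t,s(k)}(Y^{(t)})^TO_k+\sigma_{s(k)}g_k,\qquad\sigma_s^2=1-\sum_t\theta_{t,s}^2\ge\tfrac34.$$
Given $O$, the vectors $(Y^{(t)})^TO_k$ are independent standard Gaussians. Hence every triple has the required law. Since the $Y^{(t)}$ are independent, $\sum_tI(\Pi;Y^{(t)})\le I(\Pi;\mathbf Y)$.

For each value $\pi$ of positive probability, let $f_\pi(y)=\Pr[\Pi=\pi\mid\mathbf Y=y]$. This function is smooth and positive, because $W$ given $(O,\mathbf Y)$ is a nondegenerate Gaussian with mean linear in $\mathbf Y$. The Gaussian logarithmic Sobolev inequality [13] states that
$$\mathbb E f\ln f-\mathbb Ef\ln\mathbb Ef\le\tfrac12\,\mathbb E\big[\|\nabla f\|^2/f\big].$$
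Summing it over $\pi$ gives
$$I(\Pi;\mathbf Y)\le\frac12\,\mathbb E\sum_\pi\frac{\|\nabla f_\pi(\mathbf Y)\|^2}{f_\pi(\mathbf Y)}.\tag{7}$$
Differentiating the conditional density of $W$ gives
$$\nabla f_\pi(y)=\mathbb E[\mathbf 1_{\Pi=\pi}\,\Xi\mid\mathbf Y=y],\qquad\Xi^{(t)}=\sum_k\frac{\theta_{t,s(k)}}{\sigma_{s(k)}}O_kg_k^T.$$
The array $\Xi$ is independent of $\mathbf Y$. We bound the moments of its projections.

Fix an array $M=(M^{(t)})_t$ with $\sum_t\|M^{(t)}\|^2=1$, and put $M_s=\sum_t\theta_{t,s}M^{(t)}/\sigma_s$. Then $\sum_s\|M_s\|^2\le\frac43\|\Theta\|_{op}^2$. Given $O$, the variable $\langle\Xi,M\rangle=\sum_kO_k^TM_{s(k)}g_k$ is a centered Gaussian with variance
$$v=\sum_s\|P_sM_s\|^2,$$
where $P_s$ projects onto the span of the $r$ vectors $O_k$ of step $s$. For a fixed unit vector $z$, the moments of the beta distribution give
$$\mathbb E\|P_sz\|^{2p}=\prod_{i=0}^{p-1}\frac{r+2i}{N+2i}\le(3/q)^p.$$
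Minkowski's inequality, applied over all columns of all the $M_s$, yields $(\mathbb Ev^p)^{1/p}\le4\|\Theta\|_{op}^2/q$. The $2p$-th moment of a standard Gaussian is at most $p^p$. Therefore
$$\big(\mathbb E\langle\Xi,M\rangle^{2p}\big)^{1/p}\le4p\|\Theta\|_{op}^2/q.$$
By Hölder's inequality, for every $y$,
$$\|\nabla f_\pi(y)\|^2\le f_\pi(y)^{2-1/p}\cdot4p\|\Theta\|_{op}^2/q.$$
By concavity, $\sum_\pi f_\pi(y)^{1-1/p}\le(e^p)^{1/p}=e$. Substituting in (7) and using $2e<6$ completes the proof. □

### 4.2. What Feedback Adds

Consider a deterministic two-party protocol with inputs $X$ and $Z=(Y_1,\dots,Y_k,Z')$, and with transcript $\Pi$ from a finite set. Under $\mathbb P_0$, the variables $X,Y_1,\dots,Y_k,Z'$ are independent and each $Y_j$ has law $\gamma$.

Fix a channel that turns $X$ into a variable with law $\gamma$. Under $\mathbb P_j$, the input $Y_j$ is instead drawn from $X$ through this channel. Under $\mathbb P_0$, let $Y^*$ be an extra variable drawn from $X$ through the channel and not seen by the protocol.

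**Lemma 3.** *If $I(\Pi;Y_1,\dots,Y_k)\le2k\eta^2$ under $\mathbb P_0$, where $0<\eta<1$, then for every event $E$ determined by $\Pi$,*
$$\frac1k\sum_j|\mathbb P_j(E)-\mathbb P_0(E)|\le\frac{I(\Pi;Y^*)+\ln2}{\ln(1/\eta)}.$$

PROOF. The inputs that produce a transcript $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Z_\pi$. The marginals of $X$ and of $Z$ are the same under all the laws, so we may ignore transcripts with $\mathbb P_0(\pi)=0$. Define
$$h_*(y,\pi)=\frac{\mathbb P_0(X\in\mathcal X_\pi\mid Y^*=y)}{\mathbb P_0(X\in\mathcal X_\pi)},\qquad h_j(y,\pi)=\frac{\mathbb P_0(Z\in\mathcal Z_\pi\mid Y_j=y)}{\mathbb P_0(Z\in\mathcal Z_\pi)}.$$
Let $\nu$ be the product of $\gamma$ and the $\mathbb P_0$-law of $\Pi$. Under $\mathbb P_0$, the pairs $(Y^*,\Pi)$ and $(Y_j,\Pi)$ have $\nu$-densities $h_*$ and $h_j$. Under $\mathbb P_j$, the inputs $X$ and $Z$ are independent given $Y_j$, so $(Y_j,\Pi)$ has density $h_*h_j$. Consequently,
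$$|\mathbb P_j(E)-\mathbb P_0(E)|\le\int h_*\,(1-h_j)_+\,d\nu.$$

Let $F=\frac1k\sum_j(1-h_j)_+$, which takes values in $[0,1]$. By Pinsker's inequality, concavity and the independence of the $Y_j$,
$$\int F\,d\nu\le\frac1k\sum_j\sqrt{I(\Pi;Y_j)/2}\le\eta.$$
Data processing through a coin of bias $F$ gives $I(\Pi;Y^*)\ge\mathrm{kl}(\int h_*F\,d\nu,\int F\,d\nu)$. Now apply (6). □

### 4.3. The Hard Streams

**Parameters.** Put
$$q=\min\{m,\lfloor\epsilon^{-1/4}\rfloor\},\qquad r=\lceil B\rceil,\qquad N=qr.$$
For small $\epsilon$ we have $\mu^{1/10}\le q\le\mu$ and $6N\le\min\{\xi,\omega\}$.

Let $\beta=\Phi^{1/3}$ and $a=(\Phi-2\epsilon-\alpha^2/2)/\beta$. As $\alpha,\epsilon\to0$, $a$ tends to $\Phi^{2/3}$. So we can fix $\alpha>0$, depending only on $\Phi$, such that for all small $\epsilon$,
$$\alpha^2+\beta^2\le1,\qquad\Phi+\epsilon<a\le\beta,\qquad a^2+2\alpha^2<\Phi-\epsilon.\tag{8}$$

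Inside $\mathbb R^\xi$ choose, mutually orthogonal, a *main space* $\mathbb R^N\oplus\mathbb R^N$, unit vectors $e$ and $e'$, and a further copy of $\mathbb R^N$. In the last copy choose unit vectors $u_1,\dots,u_n$ with $\langle u_i,u_j\rangle^2\le\alpha^2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, since $N\ge\epsilon^{-2}\log n$.

There are three kinds of motes. Exactly $minSup-1$ are *supporters*. The rest are split into *movers* and *references*, at least $n/4$ of each. Each mover has its own pair $(O,W)$ as in Section 4.1, and each reference has a standard Gaussian $N\times N$ matrix $Y$. If $W$ or $Y$ has operator norm above $3\sqrt N$, the mote uses the zero matrix in its place when forming its stream.

**Supporters and references.** These motes have streams of period $\omega$, and hence constant summaries. Any positive semidefinite matrix of rank at most $\omega$ can be such a summary. A supporter has summary $ee^T$. A reference has summary
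$$\frac{\alpha}{2\sqrt N}D+\beta ee^T+\kappa e'e'^T,\qquad D=\begin{pmatrix}I&Y/(3\sqrt N)\\Y^T/(3\sqrt N)&I\end{pmatrix},$$
where $D$ acts on the main space. We have $D\succeq0$ and $\|D\|^2\le4N$. By (8), we can choose $\kappa\ge0$ so that the summary has norm 1.

**Movers.** Let $z_k=(O_k,W_k/\sqrt N)$ in the main space. For $0\le s\le q$ put
$$A_s=10I+\sum_{k\le sr}z_kz_k^T,\qquad\tau_s=\operatorname{tr}A_s,\qquad\nu_s=\frac{\tau_s}{\alpha\sqrt N},$$
where $I$ is the identity of the main space. The Gram matrix of the $z_k$ is $I_N+WW^T/N\preceq10I_N$. Hence $\|A_s\|_{op}\le20$ and $20N\le\tau_s\le30N$. After step $s$, mover $S_i$ will have summary
$$K_s=A_s+a\nu_s\,ee^T+\kappa_s\,u_iu_i^T,\qquad\kappa_s=\sqrt{(1-a^2)\nu_s^2-\|A_s\|^2},$$
so that $\|K_s\|=\nu_s$.

The number $\kappa_s$ is real, because $\|A_s\|^2\le20\tau_s\le\alpha^2\nu_s^2$ and $\alpha^2\le1-a^2$. It is nondecreasing, because
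$$\|A_s\|^2-\|A_{s-1}\|^2=\langle A_s-A_{s-1},A_s+A_{s-1}\rangle\le40(\tau_s-\tau_{s-1})\le\alpha^2(\nu_s^2-\nu_{s-1}^2).$$
So $K_s-K_{s-1}$ is a sum of $r+2$ matrices of the form $cc^T$. Likewise, $K_0$ is a sum of $2N+2$ such matrices.

Let $\ell=\lambda\lceil(r+2)/\lambda\rceil$. Either $\ell=\lambda$ or $\ell<2(r+2)$, so $q\ell\le\omega$. For each $s\le q$, reserve the first $r+2$ positions of the interval $((s-1)\ell,s\ell]$. The first window contains the columns of $K_0$ in unreserved positions, and zeros elsewhere. The next $\omega$ columns repeat the first window, except that the positions reserved for $s$ now hold the columns of $K_s-K_{s-1}$.

At report $s\ell/\lambda$, which we call *check $s$*, the summary is $K_s$. At every report it lies between $K_0$ and $K_q$ in the semidefinite order. The input therefore always has range at most $3/2$.

**Similarities.** At check $s$, a mover has similarity $a>\Phi+\epsilon$ with each supporter. Its similarity with another mover is at most $a^2+2\alpha^2<\Phi-\epsilon$. So its status is decided by the references.

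For a mover and a reference whose matrices were not replaced by zero, put
$$G_s=N^{-2}\sum_{k\le sr}O_k^TYW_k.$$
Then $\langle A_s,D\rangle=\tau_s+\frac23NG_s$, and their similarity at check $s$ is
$$a\beta+\frac{\alpha^2}2+\frac{\alpha^2N}{3\tau_s}G_s=\Phi-2\epsilon+\frac{\alpha^2N}{3\tau_s}G_s,\qquad\frac1{90}\le\frac N{3\tau_s}\le\frac1{60}.\tag{9}$$

**Correlation patterns.** Let $w=\lfloor\sqrt q\rfloor$, $T=\{w,\dots,q\}$ and $H=\sum_{k\le w}1/k$. Then $|T|\ge\max\{w,q/2\}$ and $H=\Omega(\log(1+\mu))$. For $t\in T$ and $1\le s\le q$ define
$$\theta_{t,s}=\begin{cases}\dfrac{\rho}{t+1-s}&\text{if }1\le|t+1-s|\le w,\\[4pt]0&\text{otherwise,}\end{cases}\qquad\rho=\frac{500\,\epsilon q}{\alpha^2H}.$$
The matrix $\Theta$ is a submatrix of a convolution operator whose symbol has modulus $2\rho|\sum_{k\le w}\sin(kx)/k|$. These sine sums are bounded by 2 [14]. Hence, for small $\epsilon$,
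$$\|\Theta\|_{op}\le4\rho\le\tfrac12,\qquad\sum_{s\le t}\theta_{t,s}=\rho H,\qquad\theta_{t,s}=0\ \text{ for }s\le t-w.\tag{10}$$

Under $\mathbb P_0$, the matrices of all motes are independent. Fix a mover $S_i$. For a reference $j$ and $t\in T$, the law $\mathbb P_{j,t}$ differs from $\mathbb P_0$ in one respect: $Y_j$ is correlated with the pair $(O,W)$ of $S_i$ according to row $t$ of $\Theta$.

**Lemma 4.** *Run an $(\epsilon,\delta)$-correct protocol. Under $\mathbb P_0$, with probability at least $1-2\delta$, it reports $S_i$ at every check. Under $\mathbb P_{j,t}$, with probability at least $1-2\delta$, the first check that omits $S_i$ lies in $(t-w,t]$.*

PROOF. A Gaussian $N\times N$ matrix has operator norm above $3\sqrt N$ with probability at most $e^{-N/2}$ [15].

For $S_i$ and any reference, $N^2G_s$ is, given $O$, a sum of at most $N^2$ independent products of two standard Gaussians. Its mean is zero, except for reference $j$ under $\mathbb P_{j,t}$, where $\mathbb EG_s=\frac1q\sum_{s'\le s}\theta_{t,s'}$. By Bernstein's inequality, $|G_s-\mathbb EG_s|>\epsilon$ has probability at most $2\exp(-\Omega(\epsilon^2N^2))$.

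Since $N\ge\epsilon^{-2}\log(nq/\delta)$, for small $\epsilon$ all these exceptional events together have probability at most $\delta$. Suppose that none occurs and that all reports are valid.

Whenever $\mathbb EG_s=0$, (9) is below $\Phi-\epsilon$. If this holds for all references, $S_i$ has only its $minSup-1$ supporters and is reported. By (10), this covers every check under $\mathbb P_0$, and the checks $s\le t-w$ under $\mathbb P_{j,t}$.

At check $t$ under $\mathbb P_{j,t}$, reference $j$ has $G_t\ge500\epsilon/\alpha^2-\epsilon$. Then (9) exceeds $\Phi+\epsilon$, so $S_i$ is omitted. □

### 4.4. Analysis

PROOF OF THEOREM 2. Suppose that a correct protocol has cost at most $cB$. We take $c$ small in terms of $\Phi$, and then $\epsilon_0$ small in terms of $\Phi$ and $c$.

*Step 1: a short transcript.* Under $\mathbb P_0$, some mover $S_i$ exchanges at most $4cB$ expected bits with the clusterhead. List its packets with their time stamps and directions. If a packet would bring their total cost above $40cB$, record only its time stamp and direction and stop. We then say that the list is *cut*. Call the resulting list $\Pi'$. By Markov's inequality, $\mathbb P_0(\text{cut})\le1/10$.

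If the list is not cut, append an *alarm* bit that says whether some check omitted $S_i$. Call the result $\Pi$.

For fixed coins, $\Pi$ is the transcript of a deterministic two-party protocol between $S_i$ and the rest of the network. At each turn the speaker is silent, sends a packet, or announces the cut, and $\Pi$ records these moves. It can be encoded in $O(cB+\log(m+1))$ bits. By (2), this is $O(cB)$ for small $\epsilon$. So $\Pi$ and $\Pi'$ have at most $e^p$ values, for an integer $p=O(cB)$ with $p\le r$.

Under $\mathbb P_0$ and for fixed coins, both are randomized functions of the mover's $(O,W)$. Lemma 2 and (10) give, for $\Pi$ and equally for $\Pi'$,
$$\frac1{|T|}\sum_{t\in T}I(\Pi;Y^{(t)})\le\frac{192\,p\rho^2}{q^2}\le J,\qquad J:=C_\Phi\,c\,\ln\frac{n\mu}\delta.\tag{11}$$
Here $C_\Phi$ depends only on $\Phi$. The factor $H^2$ in the denominator of $\rho^2$ has cancelled the factor $\log^2(1+\mu)$ in $B$. It remains to show that $J=\Omega(\ln(n\mu/\delta))$ with an absolute constant, which is a contradiction for small $c$.

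*Step 2: the unknown reference.* We show that $J\ge(\ln n)/40$ in both parts of the theorem, once $n$ exceeds an absolute constant $n_0$.

Let $Y_1,\dots,Y_k$ be the matrices of the references, where $k\ge n/4$. We bound $I(\Pi;Y_1,\dots,Y_k)$ under $\mathbb P_0$ for fixed coins. In part (a), only the alarm bit depends on the references, so this information is at most $\ln2$. In part (b), it is at most $p=O(n^{2/3}\log^3n)$. In both cases, Lemma 3 applies with $\eta=n^{-1/10}$ when $n\ge n_0$.

Let $E$ be the event that the list is cut or the alarm is raised. Lemma 4 gives $\mathbb P_0(E)\le0.3$ and $\mathbb P_{j,t}(E)\ge0.8$. Apply Lemma 3 with $Y^*=Y^{(t)}$, and average over $t$ and the coins. By (11),
$$\frac12\le\frac{J+\ln2}{(\ln n)/10}.$$
Hence $J\ge(\ln n)/40$ if $n_0$ is large enough.

In part (b), $n\ge\epsilon^{-3}\ge n_0$ and $\ln(n\mu/\delta)\le12\ln n$. This proves (b).

*Step 3: the unknown time.* Now let the protocol be one-way, and fix a reference $j$. For fixed coins, $\Pi'$ depends only on the mover's input. Its law is therefore the same under $\mathbb P_{j,t}$ and $\mathbb P_0$. Let $Z$ consist of the matrices of all other motes. The relative entropy between the laws of $(\Pi',Z)$ under $\mathbb P_{j,t}$ and under $\mathbb P_0$ equals $I(\Pi';Y^{(t)})$.

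Let $E_t$ be the event that the list is not cut and that the first check omitting $S_i$ lies in $(t-w,t]$. For fixed coins, it is determined by $(\Pi',Z)$. Every check lies in at most $w$ of these intervals. So Lemma 4 gives
$$x:=\frac1{|T|}\sum_t\mathbb P_{j,t}(E_t)\ge0.7,\qquad y:=\frac1{|T|}\sum_t\mathbb P_0(E_t)\le\frac{2\delta w}{|T|}\le\min\Big\{2\delta,\frac{4\delta}{\sqrt q}\Big\}.$$
In particular $y\le1/5$. By (11), data processing, the joint convexity of $\mathrm{kl}$ over $t$ and the coins, and (6),
$$J\ge\mathrm{kl}(x,y)\ge0.7\ln\frac1y-\ln2\ge\frac14\ln\frac1y=\Omega\Big(\ln\frac q\delta\Big)=\Omega\Big(\ln\frac\mu\delta\Big).$$
If $n<n_0$, this is already $\Omega(\ln(n\mu/\delta))$. Otherwise, combine it with Step 2. This proves (a). □

**Bandwidth vs Accuracy.** Under the hypotheses of Theorem 2, the two theorems give the following optimal one-way costs. They are also the optimal two-way costs when $n\ge\epsilon^{-3}$ and $\delta\ge n^{-10}$.

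| Window model | Bits per mote and window |
|---|---|
| Tumbling, $m=1$ | $\Theta(\epsilon^{-2}\log(n/\delta))$ |
| Sliding in batches, $2\le m\le\epsilon^{-2}$ | $\Theta(\epsilon^{-2}\log^2m\,\log(nm/\delta))$ |
| Sliding, $m\ge\epsilon^{-2}$ | $\Theta(\epsilon^{-2}\log^2(1/\epsilon)\,\log(n/\epsilon\delta))$ |

## 5. Related Work

The outlier definition, the batch model and the use of the RV coefficient come from [1, 2]. Distributed sliding windows have been studied for counts, frequent items and quantiles [16, 17], and for sketches that support join sizes [18].

Our protocol is closest to the difference estimators of Woodruff and Zhou [6]. Their work would lead one to expect a cost of $\epsilon^{-2}$ times polylogarithmic factors. What Theorem 1 adds is an all-pairs, one-way estimator whose logarithmic factors are exactly right. Woodruff, Xie and Zhou [7] use a related telescoping scheme for distributed norm estimation, with bounds that are tight up to polylogarithmic factors.

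The one-shot lower bounds closest to ours are those of Jayram and Woodruff [8] for small failure probability, Alon and Klartag [9] for all pairwise inner products, and Hadar et al. [10] for interactive correlation estimation. The monitoring lower bounds of Woodruff and Zhang [19] are also proved for a static problem. Błasiok [20] separates tracking from one-shot estimation of distinct elements through the need for a smaller failure probability. In our bound that effect corresponds to the factor $\log(n\mu/\delta)$, and the factor $\log^2(1+\mu)$ comes in addition to it.

The Hilbert matrix is the classical witness that triangular truncation has logarithmic norm [21]. Factorization norms of the prefix-sum matrix yield a squared logarithm in the mean squared error of private continual counting [22]. In turnstile streaming they yield algorithms, and lower bounds for algorithms based on factorizations [23, 24]. Theorem 2 obtains such a logarithm for the bit complexity of arbitrary protocols.

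The bound on a quantized score in Lemma 2 follows an idea of Barnes, Han and Özgür [25]. The rectangle factorization in Lemma 3 is standard in information complexity [26]. Dagan and Shamir [27] study the detection of one correlated pair among many, with the samples rather than the variables divided among the parties.

## 6. Conclusions

For the RV coefficient in high dimensions, and under the assumptions of Theorem 2, the bandwidth needed for minimum support outlier detection is now known up to a constant factor. It grows as $\log^2m\,\log(nm/\delta)$ in the number $m$ of slides, and stops growing in order of magnitude once $m$ is polynomial in $1/\epsilon$. The protocol that attains it needs no downlink.

The results are asymptotic, and we have not optimized the constants. We do not determine the cost for few attributes, for a large range $R$, for feedback in small networks, or when the timing of packets is free. Theorem 1 applies to cosine and histogram similarity as well, but we do not claim that it is optimal for them.
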